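# Minimax Estimation of Individual Edge Weights in Threshold Models of Information Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge weights of a diffusion model measure how strongly one member of a network influences another, and they usually have to be learned from observed propagation traces. For the General Linear Threshold (GLT) model, Kagan, Levina and Zhu bounded the Euclidean error of the maximum likelihood estimator of the $m$ weights entering a node. Their bound is of order $\sqrt{m\log m/N}$ for a sample of size $N\gtrsim m\log m$. In this paper, we determine how accurately each single weight, and each linear combination of weights, can be estimated. We construct a polynomial-time estimator whose error is bounded by an explicit modulus of continuity, for every graph, seed distribution and sample size. A lower bound matches it up to a constant whenever the allowed failure probability is below $1/(8m)$. In particular, all weights are estimated simultaneously with error of order $\sqrt{\log m/(\lambda N)}$, where $\lambda$ is the smallest eigenvalue of a population Gram matrix. We assume neither sparsity nor log-concavity, and the weights may vanish if the threshold density is positive at zero. We also derive optimal Euclidean bounds and show that maximum likelihood does not attain the optimal rate for a single weight.

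## 1 Introduction

Models of how news, products or infections move through a network attach a weight to every edge. The best-known examples are the Linear Threshold (LT) and Independent Cascade (IC) models (Kempe et al., 2003). Both belong to the General Linear Threshold (GLT) class of Kagan et al. (2024), in which a node activates once the total weight of its active parents reaches a random threshold with a node-specific distribution. Many questions about such a model concern one or two weights at a time: whether an edge carries any influence, or which of two parents is stronger. These questions are hardest at nodes with many parents, where the number of unknown weights may exceed the number of traces.

The main result of Kagan et al. (2024, Theorem 4.2) concerns the maximum likelihood estimator (MLE) at a node $v$ with $m$ parents. It states that, with probability at least $1-\delta$,

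$$\|\hat\theta^{\rm MLE}-\theta^*\|_2\le \frac{C_0}{\lambda_{\min}}\sqrt{\frac m{N_v}\log\frac{4m}\delta}\qquad\text{provided that}\qquad N_v\ge \frac{c_0m}{\lambda_{\min}}\log\frac{2m}\delta. \tag{1}$$

Here $N_v$ counts the occasions on which $v$ gained new active parents, and $\lambda_{\min}$ bounds from below the expected curvature of the normalized negative log-likelihood. The threshold density must be log-concave, and all weights must exceed some $\varepsilon>0$. The constants depend on $\varepsilon$, which is at most of order $1/m$.

We show that the factor $\sqrt m$ and the sample size condition in (1) both disappear when the weights are considered one at a time. Theorem 3.1 gives upper and lower bounds for any linear functional $a^\top\theta^*$ in terms of a single modulus of continuity. The bounds hold for each graph and each seed distribution separately, including graphs with cycles and designs under which the weights are not identifiable. The estimator needs to know neither the seed distribution nor the rest of the network. In the conditional setting of (1), our method attains the right-hand side of (1) divided by $\sqrt m$ in the maximum norm, for every $N_v$. A change of estimator is necessary: there are designs on which the MLE of a weight has error of order $N^{-1/3}$, while ours has error $O(\sqrt{\log N/N})$.

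Earlier guarantees for discrete-time diffusions need more structure. Netrapalli and Sanghavi (2012) and Narasimhan et al. (2015) analyzed likelihood methods for the IC model with independently chosen seeds. Pouget-Abadie and Horel (2015) obtained Euclidean bounds for exactly or approximately sparse weights under a restricted eigenvalue condition, in models where activation depends only on the currently contagious parents. The closest entrywise results are those of Zhang et al. (2021). They assume that nodes are seeded independently with probabilities in $[\pi,1-\pi]$. To reach accuracy $t$, they use a number of traces of order $\pi^{-3}t^{-2}$ under IC and $\pi^{-6}t^{-2}$ under LT, up to a logarithm, and they leave dependent seeds for future work. We allow arbitrary seeds and general thresholds, and in their setting we obtain $\pi^{-2}t^{-2}$. Unlike them, we keep the bound on the total incoming weight imposed by Kagan et al. (2024).

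Our method builds on several known ideas. Donoho and Liu (1991) and Juditsky and Nemirovski (2009) showed that a Hellinger modulus governs the estimation of linear functionals in convex models. Correcting a pilot estimate by weighted residuals is standard in high-dimensional regression (Javanmard and Montanari, 2014; Hirshberg and Wager, 2021), and Deshpande et al. (2018) built such weights sequentially to handle adaptive data. Klivans and Meka (2017) used exponential weights to learn generalized linear models with bounded $\ell_1$ norm, which gives the rate $N^{-1/4}$ for the coefficients. The present problem has three features that these results do not cover together: the model is not convex, the design law is unknown, and the activation of a node hides the rest of its design. We handle them with one exponential weights scheme on signed *pairs* of parents, which chooses both the pilot and the residual weights.

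Section 2 describes the data available at one node. Section 3 introduces the modulus and the estimator, states the guarantees, and compares them with (1). Section 4 discusses limitations, and the longer proofs are in the Appendix.

## 2 The General Linear Threshold model at a single node

Let $G=(V,E)$ be a simple directed graph with nonnegative edge weights. A trace starts from a seed set $D_0$ drawn from a distribution $\mathbb P^0$, and every node independently draws a threshold. At time $t\ge1$, an inactive node joins the set $D_t$ of newly active nodes if the weights from its parents in $D_0\cup\dots\cup D_{t-1}$ add up to at least its threshold. Active nodes stay active. We observe $N$ independent traces.

Fix a node $v$ with parent set $P(v)$, in-degree $m$, and threshold $U$ with known cdf $F$. Its vector of incoming weights $\theta^*$ lies in

$$\Theta=\{\theta\in\mathbb R^m:\ \theta\ge\varepsilon,\ \|\theta\|_1\le\gamma\},\qquad 0\le m\varepsilon<\gamma .$$

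The value $\varepsilon=0$ is allowed. The graph, the seed distribution, and the parameters of the other nodes are arbitrary and fixed.

**Assumption 1.** We have $F(0)=0$ and $F(\gamma)<1$. On $[\varepsilon,\gamma]$, the cdf $F$ is three times continuously differentiable with $F'>0$. If $\varepsilon>0$, then $F(\varepsilon)>0$.

The conditions behind (1) imply Assumption 1, because a log-concave density is positive in the interior of its support. Throughout, $c$ and $C$ denote positive constants that depend only on $(F,\varepsilon,\gamma)$. If $F$ satisfies the assumption with $\varepsilon=0$, they depend only on $(F,\gamma)$. This is the case for the IC model with any finite $\gamma$, and for the LT and $\operatorname{Beta}(1,\beta)$ models with $\gamma<1$.

We make two normalizations. The traces depend on $F$ only through its values on $\{0\}\cup[\varepsilon,\gamma]$. After redefining $F$ on $(0,\varepsilon)$ if necessary, we may therefore assume that it is $C^3$ with $F'>0$ on all of $[0,\gamma]$. We also rescale the weights and the threshold so that $\gamma=1$, which affects only the constants.

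**Definition 1** (Exposure schedule). Suppose that $v\notin D_0$, and run the diffusion with $v$ held inactive. Let $x_1,\dots,x_K\in\{0,1\}^m$ be the indicator vectors of the successive nonempty sets $D_t\cap P(v)$. We call these vectors *exposures* and their sequence the *schedule*. If $v\in D_0$, we set $K=0$. We write $z_k=x_1+\dots+x_k$ and $z_0=0$.

The exposures have disjoint supports. The schedule is independent of $U$, and its law does not involve $\theta^*$. The actual trace agrees with the run in Definition 1 until $v$ activates. Hence we observe the pairs $(x_k,y_k)$ for $k\le\tau$, where $y_k=\mathbf 1(U\le\theta^{*\top}z_k)$ and $\tau$ is the first $k$ with $y_k=1$, or $\tau=K$ if there is none. Given the schedule and $y_1=\dots=y_{k-1}=0$, the response $y_k$ is Bernoulli with mean

$$p(\theta^{*\top}z_{k-1},\,\theta^{*\top}x_k),\qquad\text{where}\quad p(s,d)=\frac{F(s+d)-F(s)}{1-F(s)}. \tag{2}$$

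If $v$ lies on a directed cycle, the exposures after $\tau$ are in general not observed.

## 3 Estimation and theoretical properties

### 3.1 A modulus of continuity for the weights

We measure the separation between two weight vectors by

$$\rho^2(\theta,\theta')=\mathbb E\sum_{k=1}^K\frac{\{(\theta-\theta')^\top x_k\}^2}{(\theta+\theta')^\top x_k},$$

with $0/0=0$. For a nonzero $a\in\mathbb R^m$, define

$$\omega_a(r)=\max\{a^\top(\theta-\theta'):\ \theta,\theta'\in\Theta,\ \rho(\theta,\theta')\le r\}.$$

This modulus depends on the law of the schedule but not on $F$. We also write

$$\operatorname{osc}(a)=\max_{\theta,\theta'\in\Theta}a^\top(\theta-\theta'),\qquad \Sigma=\mathbb E\sum_{k=1}^Kx_kx_k^\top,$$

and let $\lambda$ be the smallest eigenvalue of $\Sigma$.

**Lemma 3.1.** *We have $\omega_a(tr)\le t\,\omega_a(r)$ for $t\ge1$, and $\omega_a(\sqrt2)=\operatorname{osc}(a)$. If $\lambda>0$, then $\omega_a(r)\le r\sqrt{2a^\top\Sigma^{-1}a}$.*

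*Proof.* Shrinking a pair towards its midpoint by the factor $1/t$ divides both $\rho$ and $a^\top(\theta-\theta')$ by $t$. The other two claims follow from
$$\tfrac12(\theta-\theta')^\top\Sigma(\theta-\theta')\le\rho^2(\theta,\theta')\le\|\theta-\theta'\|_1\le2. \qquad\square$$

### 3.2 Weight estimation

The basic procedure takes fixed vectors $a_1,\dots,a_N$ and estimates $\sum_na_n^\top\theta^*$ in one pass through the traces. It uses three constants that depend only on $F$: the constant $L\ge1$ of Lemma A.1, $\Lambda=100L^8$, and a sufficiently small $\eta>0$.

Let $\vartheta_0,\dots,\vartheta_m$ be the vertices of the simplex $\Theta$. We maintain a distribution $\mu$ on the triples $(\sigma,i,j)\in\{-1,1\}\times\{0,\dots,m\}^2$, starting from the uniform distribution. Trace $n$ is processed in three steps. We suppress the index $n$ where possible, and sums over $k$ run from $1$ to $\tau$.

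**Step 1 (pilot and direction).** Set
$$\bar\theta=\mathbb E_\mu\vartheta_i,\qquad \Delta_i=\vartheta_i-\bar\theta,\qquad q=\mathbb E_\mu[\sigma\Delta_i].$$
The vectors $\bar\theta\pm q/2$ are averages of the $\vartheta_i$ with the nonnegative weights $1\pm(\sigma-\mathbb E_\mu\sigma)/2$, whose $\mu$-mean is one. Thus
$$\bar\theta\pm q/2\in\Theta,\qquad\text{and in particular}\quad |q^\top x_k|\le2\bar\theta^\top x_k. \tag{3}$$

**Step 2 (corrected estimate).** Put $\bar s_k=\bar\theta^\top z_k$, $\bar d_k=\bar\theta^\top x_k$ and $\alpha_k=e^{-\Lambda\bar s_k}$. Here $\bar d_k>0$, because $\mu$ has full support. Let $\bar p_k$, $b_k$ and $b_k'$ be the values of $p$, $\partial_dp$ and $\partial_s\log p$ at $(\bar s_{k-1},\bar d_k)$. Compute
$$w_k=\eta^2\alpha_k\frac{q^\top x_k}{\bar d_k},\qquad \hat A_n=a_n^\top\bar\theta+\sum_kw_k(y_k-\bar p_k),\qquad S_n=\sum_k\alpha_k\frac{(q^\top x_k)^2}{\bar d_k}.$$

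**Step 3 (update).** Let $Q_k=(\Delta_i^\top z_k)(\Delta_j^\top z_k)$ and $V_k=\mathbb E_\mu Q_k$. The number $V_k$ may be negative, and we write $V_k^+=\max(V_k,0)$. Define
$$M_k=\max_{0\le l\le k}\alpha_lV_l,\qquad \beta_k=\eta M_k\mathbf 1(M_k>M_{k-1}),\qquad h_k=|w_k|+\beta_k,$$
$$B_k=L^2\bigl(|w_k|\,|q^\top z_{k-1}|+h_kV_{k-1}^+\bigr)+\eta^{-1/2}h_k^2 .$$
Each triple receives the score
$$\begin{aligned}
g(\sigma,i,j)={}&\sigma\Delta_i^\top\Bigl(a_n-\sum_kw_k(b_kx_k+y_kb_k'z_{k-1})\Bigr)\\
&+\sum_kh_k\bigl\{L(y_k-\bar p_k)\Delta_i^\top x_k+L^2(y_k+\bar d_k)Q_{k-1}\bigr\}\\
&+\sum_k\beta_k\bigl\{2b_k^{-1}(y_k-\bar p_k)\Delta_i^\top z_{k-1}-Q_k+Q_{k-1}\bigr\}\\
&+4L\sum_kB_k\Delta_i^\top x_k ,
\end{aligned}\tag{4}$$
and $\mu$ is replaced by $\mu e^g/Z$, where $Z=\mathbb E_\mu e^g$.

Each line of (4) has its own role. The first moves mass to parameter values at which the estimate is biased, so that later weights $w_k$ correct the bias. The second covers the error of linearizing (2) at the pilot. That error involves the squared error of $\bar s_{k-1}$, which has to be learned from earlier exposures, before $w_k$ is known. The third line does this, and it is switched on whenever $\alpha_kV_k$ reaches a new maximum. The fourth lets us replace the unknown activation probabilities by the known $\bar d_k$ in the analysis. We use pairs $(i,j)$ because squared errors are quadratic in $\theta^*$.

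The procedure comes with an error bound that can be computed from the data. Its proof is in Section A.1.

**Proposition 3.1.** *Let Assumption 1 hold, and let $\operatorname{osc}(a_n)\le1/2$ for all $n$. Put $\Gamma=\sum_n(a_n^\top q_n-\eta^3S_n)$. For every $\theta^*\in\Theta$ and $t>0$, with probability at least $1-2e^{-t}$,*
$$\Bigl|\sum_n(\hat A_n-a_n^\top\theta^*)\Bigr|\le\Gamma+2\sum_n\operatorname{osc}(a_n)^2+\log\{2(m+1)^2\}+t .$$
*The schedules need not be identically distributed.*

We now define the estimator $\hat\psi_a$ of $a^\top\theta^*$ at a level $\delta\in(0,1)$. Put
$$\ell=\log(4m/\delta),\qquad r=\sqrt{\ell/N}.$$
Suppose first that $r\le1/2$. For each $\kappa$ in the grid
$$\{2^{-l}r/\operatorname{osc}(a):\ l=0,\dots,\lceil\log_2(1/r)\rceil\},$$
run the procedure with $a_n=\kappa a$. Record the estimate $(N\kappa)^{-1}\sum_n\hat A_n$ and the value $\Gamma_\kappa$ of $\Gamma$. In the spirit of Lepski (1990), let $\hat\psi_a$ be the estimate belonging to the largest $\kappa$ with $\Gamma_\kappa\le\eta^{-4}\ell$. If there is no such $\kappa$, or if $r>1/2$, set $\hat\psi_a=a^\top\vartheta_0$.

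There are $O(\log N)$ runs, and each costs $O(m^2)$ operations per trace and per observed exposure.

### 3.3 Theoretical properties of the estimator

We can now state the main result. Proofs omitted from this section are in Section A.2.

**Theorem 3.1.** *Let Assumption 1 hold. For every graph, seed distribution, sample size $N\ge1$ and nonzero $a\in\mathbb R^m$, the following statements are true.*

*(a) For every $\delta\in(0,1)$ and $\theta^*\in\Theta$,*
$$\mathbb P_{\theta^*}\Bigl[\,|\hat\psi_a-a^\top\theta^*|\le C\,\omega_a\Bigl(\sqrt{\tfrac{\log(4m/\delta)}N}\Bigr)\Bigr]\ge1-\delta .$$

*(b) For every $\delta\in(0,1/8)$ and every estimator $\tilde\psi$, even one that knows $\mathbb P^0$ and the parameters of all other nodes, there is $\theta^*\in\Theta$ with*
$$\mathbb P_{\theta^*}\Bigl[\,|\tilde\psi-a^\top\theta^*|\ge c\,\omega_a\Bigl(\sqrt{\tfrac{\log(1/\delta)}N}\Bigr)\Bigr]>\delta .$$

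If $\delta<1/(8m)$, then $\log(4m/\delta)\le2\log(1/\delta)$, and by Lemma 3.1 the two bounds agree up to a constant. This is the range of $\delta$ used in a union bound over the $m$ edges.

**Corollary 3.1.** *Let Assumption 1 hold and let $\lambda>0$. Let $\hat\theta$ consist of the estimates of the $m$ coordinates, each at level $\delta/m$, and let $\tilde\theta$ be its Euclidean projection onto $\Theta$. For every $N\ge1$, with probability at least $1-\delta$,*
$$|\hat\theta_j-\theta_j^*|\le C\sqrt{\frac{(\Sigma^{-1})_{jj}\,\ell}N}\le C\sqrt{\frac{\ell}{\lambda N}}\quad\text{for all }j, \tag{5}$$
$$\|\tilde\theta-\theta^*\|_2\le C\min\Bigl\{\sqrt{\frac{\operatorname{tr}(\Sigma^{-1})\,\ell}N},\ \Bigl(\frac{\ell}{\lambda N}\Bigr)^{1/4}\Bigr\}. \tag{6}$$
*There is also an estimator $\check\theta$, computable in time exponential in $m$, such that with probability at least $1-\delta$,*
$$\|\check\theta-\theta^*\|_2\le C\sqrt{\frac{m+\log(1/\delta)}{\lambda N}}. \tag{7}$$

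*Proof.* Theorem 3.1(a), Lemma 3.1 and a union bound give (5). The projection satisfies
$$\|\tilde\theta-\theta^*\|_2^2\le(\hat\theta-\theta^*)^\top(\tilde\theta-\theta^*).$$
The right-hand side is at most $\|\hat\theta-\theta^*\|_2\|\tilde\theta-\theta^*\|_2$ and at most $2\|\hat\theta-\theta^*\|_\infty$, which gives (6).

For (7), take a $1/2$-net $\mathcal N$ of the unit sphere with at most $5^m$ points, and compute $\hat\psi_a$ at level $5^{-m}\delta$ for each $a\in\mathcal N$. Let $\check\theta$ minimize $\max_{a\in\mathcal N}|a^\top\theta-\hat\psi_a|$ over $\Theta$. Then
$$\|\check\theta-\theta^*\|_2\le2\max_{a\in\mathcal N}|a^\top(\check\theta-\theta^*)|\le4\max_{a\in\mathcal N}|\hat\psi_a-a^\top\theta^*|,$$
and a union bound finishes the proof. $\square$

**Remark 1.** Suppose that Assumption 1 holds with $\varepsilon=0$. By (6), the whole weight vector is consistently estimated as soon as $\lambda N/\log m\to\infty$, whereas (1) requires a sample size that dominates $m\log m$. Since zero weights are allowed, $P(v)$ may also be any known superset of the true parents.

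**Example 1** (Independent seeds). Suppose that nodes are seeded independently with probabilities in $[\pi,1-\pi]$. Counting only the exposures at time zero gives $\lambda\ge\mathbb P^0(v\notin D_0)\,\pi(1-\pi)\ge\pi^2/2$. By (5), $C\pi^{-2}t^{-2}\ell$ traces suffice to estimate every incoming weight within $t$.

The dependence of (5), (6) and (7) on $(m,\lambda,N)$ cannot be improved in general, even at a constant confidence level.

**Proposition 3.2.** *Let Assumption 1 hold with $\varepsilon=0$. Let $m\ge16$, $0<\lambda\le1/4$ and $\lambda N\ge\log m$. There is a seed distribution on the star graph for which $\Sigma$ has smallest eigenvalue $\lambda$ and the following holds. For any estimator $\hat\theta$, each of these events has probability at least $c$ under some $\theta^*\in\Theta$:*

1. *$\|\hat\theta-\theta^*\|_\infty\ge c\sqrt{\log m/(\lambda N)}$;*
2. *$\|\hat\theta-\theta^*\|_2\ge c\,\{\log m/(\lambda N)\}^{1/4}$, if $\lambda N\le m$;*
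3. *$\|\hat\theta-\theta^*\|_2\ge c\sqrt{m/(\lambda N)}$, if $\lambda N\ge m^2$.*

### 3.4 Extension to fixed schedules and comparison with the MLE

The bound (1) is conditional on the matrix $X_v\in\{0,1\}^{N_v\times m}$ that stacks all exposures, with the thresholds of $v$ as the only randomness. This amounts to treating the schedules as fixed and known, which is justified when $v$ lies on no directed cycle. Our procedure also applies in that setting. The proofs for this section are in Section A.3.

**Theorem 3.2.** *Let Assumption 1 hold, let the schedules be fixed and known, and let $X_v$ have full column rank. For every $a\in\mathbb R^m$ and $\delta\in(0,1)$, there is a polynomial-time estimator of $a^\top\theta^*$ whose error is at most*
$$C\sqrt{a^\top(X_v^\top X_v)^{-1}a\,\log(4m/\delta)}$$
*with probability at least $1-\delta$, for every $\theta^*\in\Theta$.*

**Remark 2.** Under the assumptions of (1), the Fisher information at $\theta^*$ is at least $N_v\lambda_{\min}I$. Applying Lemma A.3 to each trace with $\theta'=\theta^*$ and $\theta\to\theta^*$ shows that it is at most $C\varepsilon^{-1}X_v^\top X_v$. The diagonal entries of $X_v^\top X_v$ are at most $N_v$, so also $\lambda_{\min}\le C/\varepsilon$. Theorem 3.2 and a union bound therefore give
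$$\|\hat\theta-\theta^*\|_\infty\le C\sqrt{\frac{\ell}{\lambda_{\min}N_v}}\le\frac{C'}{\lambda_{\min}}\sqrt{\frac1{N_v}\log\frac{4m}\delta}$$
for every $N_v$, with constants depending on $(F,\varepsilon,\gamma)$ as in (1). Multiplying by $\sqrt m$ recovers the Euclidean rate in (1).

The MLE does not satisfy Theorem 3.2. We state the example on the original scale of the LT model.

**Proposition 3.3.** *Consider the LT model with $\varepsilon=0$ and $\gamma=3/4$ on a star with parents $u_0,\dots,u_m$, and let $\theta^*=(1/4,0,\dots,0)$. Seed $m^3$ traces at $\{u_0\}$ and $m^2$ traces at $\{u_0,u_j\}$ for each $j\ge1$, so that $N=2m^3$. With probability tending to one as $m\to\infty$,*
$$|\hat\theta_0^{\rm MLE}-\theta_0^*|\ge0.1\,N^{-1/3},$$
*while the estimator of Theorem 3.2 with $\delta=1/N$ has error at most $C\sqrt{\log N/N}$.*

## 4 Discussion

We have characterized the accuracy with which any linear functional of the GLT weights can be estimated, on any network and at any sample size. For a single functional and a failure probability much larger than $1/m$, our upper and lower bounds can still differ by a factor of order $\sqrt{\log m}$.

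The contribution is theoretical. The proof takes $\eta$ exponentially small in a power of $L$, so the constants are very large, and we have not studied practical tuning. Like (1), our results require a known threshold distribution and $F(\gamma)<1$. When the threshold density vanishes at zero, the constants still depend on $\varepsilon$. Extending the characterization to estimated threshold distributions remains open.

## A Appendix

### A.1 Section 3.2 Proofs

On the triangle $\mathcal T=\{(s,d):s,d\ge0,\ s+d\le1\}$, write $p(s,d)=d\,\phi(s,d)$, where
$$\phi(s,d)=\frac{\int_0^1F'(s+td)\,dt}{1-F(s)}.$$
The function $\phi$ is positive and $C^2$ on $\mathcal T$. Put
$$b=\partial_dp=\frac{F'(s+d)}{1-F(s)},\qquad b'=\partial_s\log\phi .$$
For $d>0$, we have $b'=\partial_s\log p$. We begin with two inequalities for a single exposure.

**Lemma A.1.** *There is $L\ge1$, depending only on $F$, with the following properties.*

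*(i) We have $1-F(1)\ge1/L$. On $\mathcal T$, both $\phi$ and $b$ lie in $[1/L,L]$, and $|b'|\le L$.*

*(ii) Take $(s,d),(\bar s,\bar d)\in\mathcal T$. Put $u=s-\bar s$, $e=d-\bar d$ and $p=p(s,d)$, and let bars denote evaluation at $(\bar s,\bar d)$. Then, with $R=Le(p-\bar p)+L^2(p+\bar d)u^2$,*
$$|p-\bar p-\bar be-p\bar b'u|\le R,\qquad (u+e)^2-u^2-2u(p-\bar p)/\bar b\le R .$$

*Proof.* Part (i) holds for all large $L$ by compactness. For part (ii), let $W=e^2+(d+\bar d)u^2$. The constants below do not depend on $L$.

Expanding $\phi$ to second order and using $\bar b=\bar\phi+\bar d\,\bar\phi_d$ gives
$$p=d\{\bar\phi+\bar\phi_su+\bar\phi_de+O(u^2+e^2)\}=\bar p+\bar be+d\bar\phi_su+O(W).$$
Moreover,
$$p\bar b'u=d\bar\phi_su\,\phi/\bar\phi=d\bar\phi_su+O\bigl(d|u|(|u|+|e|)\bigr)=d\bar\phi_su+O(W).$$
So the first left-hand side in (ii) is at most $CW$. It follows that $|p-\bar p-\bar be|\le Cd|u|+CW$. The second left-hand side equals $e^2-2u(p-\bar p-\bar be)/\bar b$, so it is also at most $CW$.

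On the segment joining the two points, $\partial_dp\ge c$ and $|\partial_sp|\le C(d+\bar d)$. Hence
$$e(p-\bar p)\ge ce^2-C(d+\bar d)|e||u|\ge\tfrac c2e^2-C'(d+\bar d)u^2 .$$
Since $p\ge cd$, we get $R\ge c'LW$ for all large $L$. Taking $L$ large enough proves (ii). $\square$

The proof of Proposition 3.1 bounds the normalizer $Z$ from above and the average score at the true parameter from below. The usual potential argument for exponential weights (Cesa-Bianchi and Lugosi, 2006) then connects the two bounds.

**Proof of Proposition 3.1.** In this proof, $C$ depends only on $L$, and $\eta$ is taken small in terms of $L$. Parts 1 to 3 concern a single trace, and we write $S=S_n$ and $M=M_\tau$.

We use the following elementary bounds. The sums $\sum_ky_k$, $\sum_k\bar d_k$ and $\sum_k\vartheta_i^\top x_k$ are at most one. So are $|\Delta_i^\top z_k|$, $|q^\top z_k|$, $|Q_k|$ and $M$. Also $V_0=M_0=0$. By (3), $|w_k|\le2\eta^2$. For small $\eta$ it follows that $h_k\le2\eta$ and $B_k\le3L^2h_k\le1$.

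*Part 1: the normalizer.* Put $\nu_k=y_k+\bar d_k+\vartheta_i^\top x_k$, so that $\sum_k\nu_k\le3$ and $\mathbb E_\mu\nu_k=y_k+2\bar d_k$. We have $|\Delta_i^\top x_k|\le\min(\nu_k,1)$, $|y_k-\bar p_k|\le L\nu_k$, and
$$\sum_k|Q_k-Q_{k-1}|\le\sum_k\bigl(|\Delta_i^\top x_k|+|\Delta_j^\top x_k|\bigr)\le4 .$$
Applying these bounds in (4) gives
$$|g|\le\operatorname{osc}(a_n)+C\sum_kh_k\nu_k+4\eta M\le1 .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_\mu g^2\le2\operatorname{osc}(a_n)^2+C\sum_kh_k^2(y_k+\bar d_k)+C\eta^2M^2 .$$
Since $\mathbb E_\mu\Delta_i=0$ and $\mathbb E_\mu[\sigma\Delta_i]=q$,
$$\mathbb E_\mu g=a_n^\top q-\sum_kw_k\bigl(b_kq^\top x_k+y_kb_k'q^\top z_{k-1}\bigr)+L^2\sum_kh_k(y_k+\bar d_k)V_{k-1}-\sum_k\beta_k(V_k-V_{k-1}).$$
Here $\sum_kw_kb_kq^\top x_k\ge\eta^2S/L$. As $|g|\le1$, we have $\log Z\le\mathbb E_\mu g+\mathbb E_\mu g^2$. Once $\eta^{-1/2}\ge C$, the definition of $B_k$ yields
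$$\log Z\le a_n^\top q+2\operatorname{osc}(a_n)^2-\frac{\eta^2S}L-\sum_k\beta_k(V_k-V_{k-1})+C\eta^2M^2+\sum_kB_k(y_k+\bar d_k). \tag{8}$$

*Part 2: the score at the true parameter.* Write $\theta^*=\sum_i\pi_i\vartheta_i$ as a convex combination. Fix $\sigma$ and let $g^*=\sum_{i,j}\pi_i\pi_jg(\sigma,i,j)$. Put
$$u_k=(\theta^*-\bar\theta)^\top z_{k-1},\qquad e_k=(\theta^*-\bar\theta)^\top x_k,$$
and let $p_k$ be the true activation probability (2). Averaging over $(i,j)$ turns $\Delta_i$ into $\theta^*-\bar\theta$, $Q_{k-1}$ into $u_k^2$, and $Q_k$ into $(u_k+e_k)^2$. Therefore
$$g^*=\sigma(a_n^\top\theta^*-\hat A_n)+\sum_kJ_k(y_k)+4L\sum_kB_k(\theta^{*\top}x_k-\bar d_k),$$
where
$$\begin{aligned}J_k(y)={}&\sigma w_k(y-\bar p_k-b_ke_k-yb_k'u_k)+h_k\{L(y-\bar p_k)e_k+L^2(y+\bar d_k)u_k^2\}\\&+\beta_k\{2b_k^{-1}(y-\bar p_k)u_k-(u_k+e_k)^2+u_k^2\}.\end{aligned}$$

By Lemma A.1(ii), $J_k(p_k)\ge(-|w_k|+h_k-\beta_k)R=0$. The function $J_k$ is affine, and its slope $\zeta_k$ satisfies $|\zeta_k|\le Ch_k$. Hence $J_k(y_k)\ge\zeta_k(y_k-p_k)$. Combining this with $L\theta^{*\top}x_k\ge p_k$ and (8), we obtain
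$$\sigma(a_n^\top\theta^*-\hat A_n)\le(g^*-\log Z)+a_n^\top q+2\operatorname{osc}(a_n)^2+T+\sum_k\xi_k, \tag{9}$$
where
$$T=-\frac{\eta^2S}L-\sum_k\beta_k(V_k-V_{k-1})+C\eta^2M^2+5L\sum_kB_k\bar d_k,$$
$$\xi_k=(B_k-\zeta_k)(y_k-p_k)-3B_kp_k .$$

*Part 3: the pathwise bound $T\le-\eta^3S$.* The last term of $T$ splits into four pieces:
$$5L^3\sum_k\bar d_k|w_k||q^\top z_{k-1}|+5L^3\sum_k\bar d_k\beta_kV_{k-1}^++5L^3\sum_k\bar d_k|w_k|V_{k-1}^++5L\eta^{-1/2}\sum_k\bar d_kh_k^2 .$$

For the first piece, Cauchy–Schwarz gives $(q^\top z_{k-1})^2\le\sum_{l<k}(q^\top x_l)^2/\bar d_l$. Also,
$$\sum_{k>l}\alpha_k\bar d_k\le\int_{\bar s_l}^\infty e^{-\Lambda s}ds=\frac{\alpha_l}\Lambda .$$
Thus $\sum_k\alpha_k\bar d_k(q^\top z_{k-1})^2\le S/\Lambda$. By Cauchy–Schwarz again, the first piece equals
$$5L^3\eta^2\sum_k\alpha_k|q^\top x_k||q^\top z_{k-1}|\le\frac{5L^3\eta^2S}{\sqrt\Lambda}=\frac{\eta^2S}{2L}.$$

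For the second piece, suppose that $\beta_k>0$. Then $V_k=M_k/\alpha_k$, while $V_{k-1}^+\le M_{k-1}/\alpha_{k-1}$. Since $1+5L^3\bar d_k\le e^{\Lambda\bar d_k}=\alpha_{k-1}/\alpha_k$,
$$V_k-V_{k-1}-5L^3\bar d_kV_{k-1}^+\ge\frac{M_k-M_{k-1}}{\alpha_k}\ge M_k-M_{k-1}.$$
So $\sum_k\beta_k(V_k-V_{k-1})$ exceeds the second piece by at least
$$\eta\sum_kM_k(M_k-M_{k-1})\ge\eta M^2/2 .$$

For the third piece, we have $V_{k-1}^+\le e^\Lambda M$ and $\sum_k\bar d_k|w_k|\le\eta^2\sqrt S$. This piece is therefore at most
$$C\eta^2M\sqrt S\le C(\eta^{5/2}S+\eta^{3/2}M^2).$$
The fourth piece is at most $10L\eta^{-1/2}(\eta^4S+\eta^2M^2)$.

Adding the four bounds gives, for small $\eta$,
$$T\le-\frac{\eta^2S}{2L}-\frac{\eta M^2}2+C(\eta^{5/2}S+\eta^{3/2}M^2)\le-\eta^3S .$$

*Part 4: summation over the traces.* After the last update, the mass of a triple is
$$\frac{\exp\sum_n(g_n-\log Z_n)}{2(m+1)^2}\le1 .$$
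Taking logarithms and averaging with the weights $\pi_i\pi_j$ gives
$$\sum_n(g_n^*-\log Z_n)\le\log\{2(m+1)^2\}.$$

Order the pairs $(n,k)$ lexicographically, and set $\xi_{n,k}=0$ for $\tau_n<k\le m$. Condition on the schedules of traces $1,\dots,n$ and on all responses that precede $y_{n,k}$. This determines whether $k\le\tau_n$. If so, it also determines $B_k$, $\zeta_k$ and $p_k$, and $y_k$ is Bernoulli with mean $p_k$. For small $\eta$ we have $|B_k-\zeta_k|\le1$ and
$$(B_k-\zeta_k)^2\le2B_k^2+Ch_k^2\le3B_k .$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\xi_{n,k}}$ is at most
$$\exp\{(B_k-\zeta_k)^2p_k-3B_kp_k\}\le1 .$$
By Markov's inequality, $\sum_{n,k}\xi_{n,k}\le t$ with probability at least $1-e^{-t}$. Summing (9) over $n$ and taking a union bound over $\sigma=\pm1$ completes the proof. $\square$

### A.2 Section 3.3 Proofs

Let $\mathbb E_{n-1}$ denote expectation given the first $n-1$ traces, and put
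$$\rho_n^2=\mathbb E_{n-1}\sum_{k=1}^{K_n}\frac{(q_n^\top x_{n,k})^2}{2\bar\theta_n^\top x_{n,k}} .$$
The sum runs over the whole schedule, including its unobserved part. The next lemma holds for both random and fixed schedules.

**Lemma A.2.** *With probability at least $1-e^{-t}$, we have $\eta^3\sum_nS_n\ge\eta^4\sum_n\rho_n^2-t$.*

*Proof.* Given the schedule, each exposure is observed with probability at least $1-F(1)\ge1/L$. Hence $\mathbb E_{n-1}S_n\ge2e^{-\Lambda}\rho_n^2/L\ge2\eta\rho_n^2$ for small $\eta$. By (3), $0\le S_n\le4$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we get $\mathbb E_{n-1}e^{-\eta^3S_n}\le e^{-\eta^4\rho_n^2}$. Now apply Markov's inequality to $\exp\sum_n(\eta^4\rho_n^2-\eta^3S_n)$. $\square$

**Proof of Theorem 3.1(a).** Write $\omega=\omega_a(r)$. If $r>1/2$, the error is at most $\operatorname{osc}(a)\le3\omega$ by Lemma 3.1. So let $r\le1/2$. The same lemma gives $r\operatorname{osc}(a)/\sqrt2\le\omega\le\operatorname{osc}(a)$. The grid therefore contains a nonrandom point $\kappa^*$ with
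$$\frac{r^2}{2\omega}\le\kappa^*\le\frac{r^2}\omega .$$

Consider the run with $\kappa^*$. By (3), the vectors $\bar\theta_n\pm q_n/2$ lie in $\Theta$, and their separation is $\rho_n$. Hence
$$\kappa^*a^\top q_n\le\kappa^*\omega_a(\rho_n)\le\kappa^*\omega\,(1+\rho_n/r)\le r^2+r\rho_n .$$
By Lemma A.2, with probability at least $1-e^{-\ell}$,
$$\Gamma_{\kappa^*}\le\ell+\sum_n(r^2+r\rho_n-\eta^4\rho_n^2)\le2\ell+\frac{\ell}{4\eta^4}\le\eta^{-4}\ell .$$
On this event, the selected grid point is $2^l\kappa^*$ for some $l\ge0$.

Apply Proposition 3.1 to each grid point $\kappa=2^l\kappa^*$, $l\ge0$, with $t=2^l\ell$. This is allowed because $\kappa\operatorname{osc}(a)\le r\le1/2$. The total failure probability is at most
$$e^{-\ell}+2\sum_{l\ge0}e^{-2^l\ell}\le4e^{-\ell}\le\delta .$$
We have $2N\kappa^2\operatorname{osc}(a)^2\le2\ell$ and $\log\{2(m+1)^2\}\le2\ell$. Outside the failure events, the selected estimate thus satisfies
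$$|\hat\psi_a-a^\top\theta^*|\le\frac{(\eta^{-4}+4+2^l)\,\ell}{N2^l\kappa^*}\le2(\eta^{-4}+5)\,\omega . \qquad\square$$

The lower bounds use the following estimate of the Kullback–Leibler divergence between the laws of one trace.

**Lemma A.3.** *For $\theta,\theta'\in\Theta$,*
$$\operatorname{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le C\,\mathbb E\sum_{k=1}^K\frac{\{(\theta-\theta')^\top x_k\}^2}{\theta'^\top x_k}.$$

*Proof.* The trace is determined by the seed set, the thresholds of the other nodes, and $(y_k)_{k\le\tau}$, through a map that does not involve the weights entering $v$. Let $p_k$ and $p_k'$ be the probabilities (2) under $\theta$ and $\theta'$. Data processing, the chain rule and the $\chi^2$ bound for Bernoulli laws give
$$\operatorname{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\mathbb E\sum_{k\le K}\frac{(p_k-p_k')^2}{p_k'(1-p_k')} .$$
Put $d_k'=\theta'^\top x_k$, $e_k=(\theta-\theta')^\top x_k$ and $u_k=\sum_{l<k}e_l$. By Lemma A.1(i), $p_k'(1-p_k')\ge d_k'/L^2$. Since $\phi$ is bounded and Lipschitz, $|p_k-p_k'|\le C(|e_k|+d_k'|u_k|)$. The sum is therefore at most $C\sum_k(e_k^2/d_k'+d_k'u_k^2)$. Finally, $\sum_kd_k'\le1$, and so $u_k^2\le\sum_le_l^2/d_l'$ by Cauchy–Schwarz. $\square$

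**Proof of Theorem 3.1(b).** Let $r_0^2=\log(1/\delta)/N$, and let the pair $\theta,\theta'$ attain $\omega_a(r_0)$. For $0<t\le1/2$, put
$$\theta^\pm=\tfrac12(\theta+\theta')\pm\tfrac t2(\theta-\theta')\in\Theta .$$
Then $\theta^-\ge(\theta+\theta')/4$. By Lemma A.3, the divergence between the two laws of the sample is at most $4Ct^2\log(1/\delta)$. Choose the constant $t$ so that this is at most $\frac13\log(1/\delta)$.

Any test between two laws with divergence $D$ errs with probability at least $e^{-D}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). Here that probability is at least $\delta^{1/3}/4$, which exceeds $\delta$ because $\delta<1/8$. Since $a^\top(\theta^+-\theta^-)=t\,\omega_a(r_0)$, the claim follows with $c=t/2$. $\square$

**Proof of Proposition 3.2.** With probability $4\lambda$, draw a uniformly random subset of $P(v)$ and use it as the seed set. If no subset is drawn, or if it is empty, use the seed set $\{v\}$. Then $\Sigma=\lambda(I+\mathbf 1\mathbf 1^\top)$, whose smallest eigenvalue is $\lambda$.

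For $1\le s\le m/4$, there is a set $\mathcal B$ of binary vectors with $s$ ones each, pairwise Hamming distances greater than $s/2$, and $\log|\mathcal B|\ge0.233\,s\log(m/s)$ (Massart, 2007, Lemma 4.10). Consider the weight vectors
$$\frac{\mathbf 1}{2m}+t\chi,\qquad\chi\in\mathcal B,\qquad t=c_1\sqrt{\frac{\log(m/s)}{\lambda N}} .$$
They lie in $\Theta$ if $ts\le1/2$.

The difference $\Delta$ of two such vectors has coordinates summing to zero. For a uniformly random binary vector $x$ with $k\ge1$ ones, we therefore have
$$\mathbb E(\Delta^\top x)^2=\frac{k(m-k)}{m(m-1)}\|\Delta\|_2^2\le\frac km\|\Delta\|_2^2 .$$
The corresponding denominator in Lemma A.3 is at least $k/(2m)$. So the pairwise divergences between the laws of the sample are at most $CN\lambda t^2s\le C'c_1^2\log|\mathcal B|$.

We use Birgé's form of Fano's inequality (Massart, 2007, Chapter 2). It provides an absolute constant $c_2\in(0,1)$ such that, if all pairwise divergences are at most $c_2\log|\mathcal B|$, every test errs with probability at least $1-c_2$ under some hypothesis. For small $c_1$, every estimator thus has Euclidean error at least $t\sqrt{s/8}$ with that probability under some hypothesis. In the same way, it has maximum-norm error at least $t/2$.

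The three claims follow by taking $s=1$, $s=\lfloor\sqrt{\lambda N/\log m}\rfloor$ and $s=\lfloor m/4\rfloor$, respectively. In the second case, $s\le\sqrt m\le m/4$ and $\log(m/s)\ge\frac12\log m$. In all three cases, $ts\le1/2$ for small $c_1$. $\square$

### A.3 Section 3.4 Proofs

**Proof of Theorem 3.2.** Assume $a\ne0$. Put $H^2=a^\top(X_v^\top X_v)^{-1}a$ and $f_{n,k}=a^\top(X_v^\top X_v)^{-1}x_{n,k}$. Summing over the complete schedules gives
$$\sum_{n,k}f_{n,k}x_{n,k}=a,\qquad\sum_{n,k}f_{n,k}^2=H^2 .$$
Let $\tilde f_{n,k}=f_{n,k}\mathbf 1(|f_{n,k}|\le H/\sqrt\ell)$ and $\kappa=\sqrt\ell/(4H)$. Run the procedure of Section 3.2 with $a_n=\kappa\sum_{k\le K_n}\tilde f_{n,k}x_{n,k}$, and return $\kappa^{-1}\sum_n\hat A_n$.

The exposures of one trace have disjoint supports, so
$$\operatorname{osc}(a_n)\le2\kappa\max_k|\tilde f_{n,k}|\le\tfrac12,\qquad 2\sum_n\operatorname{osc}(a_n)^2\le8\kappa^2H^2\le\ell .$$
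Since $\sum_{k\le K_n}(q_n^\top x_{n,k})^2\le2\rho_n^2$, Cauchy–Schwarz gives
$$\sum_na_n^\top q_n\le\kappa H\Bigl(2\sum_n\rho_n^2\Bigr)^{1/2}\le\eta^4\sum_n\rho_n^2+\eta^{-4}\ell .$$
Proposition 3.1 and Lemma A.2, both with $t=\ell$, now show that with probability at least $1-3e^{-\ell}\ge1-\delta$,
$$\kappa^{-1}\Bigl|\sum_n(\hat A_n-a_n^\top\theta^*)\Bigr|\le C\ell/\kappa=4CH\sqrt\ell .$$
It remains to bound the bias caused by truncation:
$$\Bigl|a^\top\theta^*-\kappa^{-1}\sum_na_n^\top\theta^*\Bigr|\le\sum_{n,k}|f_{n,k}-\tilde f_{n,k}|\le\frac{\sqrt\ell}H\sum_{n,k}f_{n,k}^2=H\sqrt\ell . \qquad\square$$

**Proof of Proposition 3.3.** By the Schur complement formula, the diagonal entry of $(X_v^\top X_v)^{-1}$ belonging to $u_0$ is $(2m^3-m\cdot m^2)^{-1}=2/N$. Theorem 3.2 gives the second claim.

Let $\bar Y_0$ be the activation frequency under the seed $\{u_0\}$, and $\bar Y_j$ the frequency under $\{u_0,u_j\}$. We first maximize the likelihood without the constraint $\|\theta\|_1\le3/4$, requiring only $\theta\ge0$ and activation probabilities at most one. For $\theta_0=t$, the optimal $\theta_j$ is $(\bar Y_j-t)_+$. The derivative of the profile log-likelihood is $m^3\Psi(t)/\{t(1-t)\}$, where
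$$\Psi(t)=\bar Y_0-t-\frac1m\sum_{j=1}^m(t-\bar Y_j)_+ .$$

The variables $m(\bar Y_j-1/4)$, $j\ge1$, are independent, centered and asymptotically normal, with variance $3/16$. By uniform integrability and Chebyshev's inequality, both $\sum_j(1/4-\bar Y_j)_+$ and $\sum_j(\bar Y_j-1/4)_+$ converge in probability to
$$c_*=\sqrt{3/(32\pi)}\in(0.172,\,0.173).$$
Also $m(\bar Y_0-1/4)\to0$ in probability. Thus $m\Psi(1/4)\to-c_*$. The slope of $\Psi$ lies in $[-2,-1]$, so its root $\hat t$ satisfies
$$c_*/2-o_{\mathbb P}(1)\le m(1/4-\hat t)\le c_*+o_{\mathbb P}(1).$$

The $\ell_1$ norm of this maximizer is
$$\hat t+\sum_j(\bar Y_j-\hat t)_+\le\tfrac14+2c_*+o_{\mathbb P}(1),$$
which is below $3/4$ with probability tending to one. On that event, the maximizer is the MLE over $\Theta$. Since $1/m=2^{1/3}N^{-1/3}$ and $2^{1/3}c_*/2>0.1$, the first claim follows. $\square$
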